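# An adaptive subspace method and the exact sampling effort for frequency sparse graph signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vertex samples are needed to find the active eigenvalues of an $s$-sparse graph signal, with a noise tolerance that does not depend on the size of the graph. On graphs of maximal degree $q+1\ge3$, the optimal number is exactly $sq^s+2\frac{q^s-1}{q-1}$ for adaptive sampling and exactly $q^{2s-1}+2\frac{q^{2s-1}-1}{q-1}$ for non-adaptive sampling. The first value is attained by a pivoted version of Prony's method, which only requires that the active eigenfunctions do not vanish at one given vertex. The second is attained by a method of Emmrich, Juhnke-Kubitzke and Kunis. The lower bounds hold on finite trees, even if the spectral decomposition is known and samples may be taken anywhere.

## 1 Introduction

Prony's method finds the frequencies of a sum of $s$ exponentials from $2s$ consecutive samples, and it extends to sums of eigenfunctions of general operators [11]. On a graph, the natural operator is the Laplacian, and each application of it enlarges the required set of samples by one layer of neighbours. Marques et al. [9] identified the frequency support from such repeated aggregations at one vertex, and circulant graphs were treated in [7]. Emmrich, Juhnke-Kubitzke and Kunis [4] gave two explicit methods for arbitrary graphs. The first samples the $(2s-1)$-neighbourhood of a vertex at which no active eigenfunction vanishes. The second, in its simplest form, samples the $s$-neighbourhoods of $s$ vertices and needs a nonvanishing $s\times s$ minor of the eigenvector matrix. Both sample counts are independent of the size of the graph, but they can be exponential in $s$. In contrast, $2s$ exact samples determine the signal if no minor vanishes [3, 4].

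The aim of this note is to decide whether these large neighbourhoods are necessary. We ask for the least number of samples that works on all graphs of a given maximal degree and tolerates a fixed, arbitrarily small amount of noise. Our first result is a method with the weak hypothesis of the first method of [4] and the small neighbourhoods of the second. It selects its centres from the samples already seen, much as one selects rows of an observability matrix [8] or a connected monomial basis in the multivariate Prony problem [10]. Our second result shows that this method is optimal, and that the first method of [4] is optimal among non-adaptive methods, in both cases up to the last sample. Adaptivity thus reduces the effort to roughly its square root. This differs from the situation for approximately bandlimited signals, where active sampling does not improve the minimax rates of designed sampling [2]. The only earlier lower bound for our problem that we know of is $2s$, see [4, Theorem 3.1].

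Section 2 fixes the signal and sampling model. Section 3 contains the algorithm and the lower bounds, and Section 4 carries the algorithm over to simplicial complexes.

## 2 Preliminaries

Let $G=(V,E)$ be a finite, simple, connected graph with adjacency matrix $A$ and Laplacian
$$(Lf)(w)=\sum_{z\sim w}\bigl(f(w)-f(z)\bigr).$$
We write $N(B,k)$ for the set of vertices at distance at most $k$ from a vertex or set $B$. The value $(L^kf)(w)$ can be computed from the samples of $f$ on $N(w,k)$.

An *$s$-sparse signal* is a sum
$$f=\varphi_1+\dots+\varphi_s,\qquad L\varphi_j=\lambda_j\varphi_j,\qquad \lambda_1<\dots<\lambda_s,$$
with nonzero real *components* $\varphi_j$. We want to find $\lambda(f)=(\lambda_1,\dots,\lambda_s)$. As in [4], we are given a vertex $v$ at which no component vanishes. To discuss noise, we quantify these assumptions. For $\kappa\ge1$, let $\mathcal S_\kappa(G,v)$ consist of the $s$-sparse signals with
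$$\lambda_{j+1}-\lambda_j\ge\kappa^{-1},\qquad |\varphi_j(v)|\ge\kappa^{-1},\qquad \|\varphi_j\|_\infty\le\kappa\qquad\text{for all }j.\tag{2.1}$$

A *method with $m$ samples* is a deterministic rule which reads at most $m$ values of a function $\tilde f$, one after another, and returns a vector in $\mathbb R^s$. It may depend on $G$, $v$ and all parameters, and its running time is unrestricted. It is *non-adaptive* if the sampled vertices do not depend on the values read. Its *error at noise level $\delta$* is the supremum of the $\ell^\infty$-distance between its output and $\lambda(f)$, taken over all $f\in\mathcal S_\kappa(G,v)$ and all $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$.

Throughout, $q\ge2$ is an integer and
$$M(r,k):=rq^k+2\,\frac{q^k-1}{q-1}.$$

**Example 2.1 (Neighbourhoods of connected sets).** Let $G$ have maximal degree at most $q+1$ and let $B$ be a connected set of $r$ vertices. At most $(q-1)r+2$ edges leave $B$, and each further layer is at most $q$ times as large as the previous one. Hence
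$$|N(B,k)|\le r+\bigl((q-1)r+2\bigr)(1+q+\dots+q^{k-1})=M(r,k).\tag{2.2}$$
Equality holds in the infinite $(q+1)$-regular tree.

**Example 2.2 (Regular tree).** Let $T$ be this infinite tree, with root $v$. Write $|w|$ for the distance from $w$ to $v$, $w^-$ for the parent of $w$, and $T_R=N(v,R)$. For $R\ge1$, let $E_\lambda(R)$ be the space of functions on $T_R$ which satisfy $(L\varphi)(w)=\lambda\varphi(w)$ for all $w\in T_{R-1}$. For $w\neq v$ this equation reads
$$\sum_{z\text{ child of }w}\varphi(z)=(q+1-\lambda)\varphi(w)-\varphi(w^-).\tag{2.3}$$
Mark one child of each vertex of $T_{R-1}$. The values of $\varphi\in E_\lambda(R)$ at the unmarked vertices, including $v$, can be prescribed freely. We call them the *free values*. All other values are linear in the free values, with coefficients in $\mathbb Z[\lambda]$. Since any child can be left unmarked, no vertex is a common zero of $E_\lambda(R)$.

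## 3 Sampling and reconstruction methods

We first state the main result and then prove its upper bounds by a pivoting argument. The lower bounds are established on the infinite tree, where the eigenvalues vary continuously, and are then transferred to finite trees.

### 3.1 Minimal sampling sets for stable recovery

**Theorem 3.1.** *Let $q\ge2$ and $s\ge1$.*

1. *For every $\kappa\ge1$ there are $K,\delta_0>0$, depending only on $q,s,\kappa$, with the following property. For every graph of maximal degree at most $q+1$ and every vertex $v$, there are a method with $M(s,s)$ samples and a non-adaptive method with $M(1,2s-1)$ samples whose errors at every noise level $\delta\le\delta_0$ are at most $K\delta$.*

2. *There are $\kappa\ge1$ and $\varepsilon>0$, depending only on $q,s$, with the following property. For every $\delta>0$ there are a finite tree of maximal degree $q+1$ and a vertex $v$ for which every method with fewer than $M(s,s)$ samples, and every non-adaptive method with fewer than $M(1,2s-1)$ samples, has error at least $\varepsilon$ at noise level $\delta$.*

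For maximal degree three and $s=10$, the two optimal numbers are $12\,286$ and $1\,572\,862$. The signals used in part 2 involve only simple eigenvalues, so they are $s$-sparse in every orthonormal eigenbasis.

### 3.2 Sampling a growing neighbourhood

Consider the row vectors
$$\Phi(w)=(\varphi_1(w),\dots,\varphi_s(w)),\qquad h(w)=\bigl((L^kf)(w)\bigr)_{k=0}^{s-1}.$$
We have $h(w)=\Phi(w)C$ with the regular Vandermonde matrix $C=(\lambda_j^k)_{j=1,\dots,s;\,k=0,\dots,s-1}$. Thus the linear dependencies among the unknown rows $\Phi(w)$ can be read off from the computable rows $h(w)$.

**Lemma 3.2.** *Let $\varphi_j(v)\ne0$ for all $j$, and let $v\in B\subset V$. If the rows $h(b)$, $b\in B$, do not span $\mathbb R^s$, then some $w\in N(B,1)$ has $h(w)$ outside their span.*

*Proof.* Otherwise the span $U$ of the rows $\Phi(b)$, $b\in B$, contains $\Phi(w)$ for all $w\in N(B,1)$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, the eigenvalue equations give
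$$\Phi(b)\Lambda=\sum_{w\sim b}\bigl(\Phi(b)-\Phi(w)\bigr)\in U\qquad(b\in B).$$
Hence $U$ is invariant under $\Lambda$ and contains $\Phi(v)\Lambda^k$ for $k=0,\dots,s-1$. These rows form the regular matrix $C^\top\operatorname{diag}(\Phi(v))$. So $U=\mathbb R^s$, a contradiction. ∎

> **Algorithm 1: Recovery from samples in a growing neighbourhood**
>
> **Input:** vertex $v$, sparsity $s$, access to samples of $f$.
>
> 1. Set $B=\{v\}$.
> 2. While $|B|<s$: sample $N(B,s)$ and compute $h(w)$ for $w\in N(B,1)$. Add to $B$ a vertex $w\in N(B,1)\setminus B$ which maximises the Euclidean distance from $h(w)$ to the span of the rows $h(b)$, $b\in B$.
> 3. Sample $N(B,s)$ and solve
> $$\sum_{k=0}^{s-1}p_k\,(L^kf)(b)=-(L^sf)(b),\qquad b\in B.\tag{3.1}$$
>
> **Output:** the ordered roots of $x^s+p_{s-1}x^{s-1}+\dots+p_0$.

**Theorem 3.3.** *Let $f$ be an $s$-sparse signal on any graph, with no component vanishing at $v$. Then Algorithm 1 returns $\lambda(f)$. It samples only $N(B,s)$, where $B$ is a connected set of $s$ vertices containing $v$. These samples also determine all components on $N(B,1)$.*

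*Proof.* We have $h(v)\neq0$, and by Lemma 3.2 each added vertex increases the rank of $(h(b))_{b\in B}$. So (3.1) is a regular system. The polynomial $p(x)=\prod_j(x-\lambda_j)$ satisfies $p(L)f=0$, hence its coefficients are the solution. The sets $N(B,s)$ increase with $B$, so the final one contains all samples. Finally, $\Phi(w)=h(w)C^{-1}$ for $w\in N(B,1)$. ∎

In particular, the regular minor assumed in the second method of [4] always exists on a connected set of rows containing $v$.

*Proof of Theorem 3.1, part 1.* The adaptive method is Algorithm 1 applied to $\tilde f$. By (2.2), it uses at most $M(s,s)$ samples. We claim that, for small $\delta$, the smallest singular value of the perturbed matrix in (3.1) is bounded below by a positive constant depending only on $q,s,\kappa$.

If not, there is a sequence of instances along which both $\delta$ and this singular value tend to zero. The algorithm stays inside $N(v,2s-1)$, for which there are finitely many rooted isomorphism types. The eigenvalues lie in $[0,2q+2]$ and the components are bounded by $\kappa$. After passing to a subsequence, this neighbourhood and the selected vertices $v=b_1,\dots,b_s$ are fixed, and the eigenvalues and the components on $N(v,2s-1)$ converge.

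The limit has distinct eigenvalues, has no component vanishing at $v$, and satisfies the eigenvalue equations on $N(v,2s-2)$. This is all that Lemma 3.2 needs for the sets $\{b_1,\dots,b_k\}$ with $k<s$. Moreover, the perturbed rows converge to the limit rows $h(w)$ for $w\in N(v,s-1)$. Suppose that $h(b_1),\dots,h(b_k)$ are independent, as is the case for $k=1$. Then the distances in step 2 converge, so $b_{k+1}$ is also a maximiser in the limit. By Lemma 3.2, its distance is positive. By induction the limit matrix is regular, a contradiction.

The coefficients of $p$ solve the unperturbed system (3.1) for every set $B$, and all entries of this system are perturbed by $O(\delta)$. By the claim, the computed coefficients have error $O(\delta)$. The roots of $p$ are bounded and $\kappa^{-1}$-separated. So for small $\delta$ the computed roots are real and have error $O(\delta)$, with constants depending only on $q,s,\kappa$.

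The non-adaptive method is that of [4]. It samples $N(v,2s-1)$, which has at most $M(1,2s-1)$ vertices, and solves
$$\sum_{k=0}^{s-1}p_k(L^{k+l}f)(v)=-(L^{s+l}f)(v),\qquad l=0,\dots,s-1.$$
The matrix of this system is $C^\top\operatorname{diag}(\Phi(v))C$. Its inverse is uniformly bounded by (2.1), and the same perturbation argument applies. ∎

**Remark 3.4 (Computational complexity).** Let $m$ be the number of samples. Computing each required value $(L^kf)(w)$ once takes $O(sqm)$ operations, and selecting the vertices takes $O(qs^4)$. No spectral information about $G$ is used.

**Example 3.5.** On a path with $v$ as an end vertex, Algorithm 1 reads the first $2s$ vertices. On the tree of Example 2.2, the selection depends on the signal. If the components depend only on $|w|$, then all neighbours of $v$ have the same row, and at most one of them is selected. On the other hand, the free values can be chosen so that $\Phi$ is constant along any prescribed path descending from $v$, and then no further vertex of that path is selected.

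### 3.3 Sampling the infinite tree

A linear relation between samples of sums of eigenfunctions is a function orthogonal to the corresponding spaces $E_\lambda(R)$. We show that many independent relations require many samples. In the language of coding theory, this is a bound on generalised Hamming weights [12]. Algebraic independence always refers to $\mathbb Q$.

**Lemma 3.6.** *Let $r,k\ge1$, let $\lambda_1,\dots,\lambda_k$ be algebraically independent, and let $W\subset T_R$. If $r$ linearly independent functions supported in $W$ are orthogonal to all of $E_{\lambda_1}(R),\dots,E_{\lambda_k}(R)$, then $|W|\ge M(r,k)$.*

*Proof.* By definition, $E_\lambda(R)$ is the orthogonal complement of the functions $(\lambda I-L)y$ with $y$ supported in $T_{R-1}$. So each of the given functions $F$ can be written as $F=(\lambda_jI-L)y_j$ for every $j$. By Lagrange interpolation, $1=\sum_jc_j\prod_{i\ne j}(\lambda_i-x)$ for suitable numbers $c_j$. Therefore
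$$F=P\sum_jc_jy_j,\qquad P:=\prod_{j=1}^k(\lambda_jI-L)=\prod_{j=1}^k\bigl(A-(q+1-\lambda_j)I\bigr).$$
It thus suffices to prove $|W|\ge M(r,k)$ whenever $P$ maps an $r$-dimensional space $\mathcal Y$ of finitely supported functions to functions supported in $W$.

The entries of $A^i$ are integers which depend only on the distance of the two vertices. They equal $1$ at distance $i$ and vanish beyond. Hence the entry of $P$ at distance $i$ is a number $a_i$, with $a_k=1$ and $a_i=0$ for $i>k$. The numbers $a_0,\dots,a_{k-1}$ arise from the elementary symmetric functions of the $q+1-\lambda_j$ by an invertible rational affine map. So they are algebraically independent.

Let $Y$ be the smallest subtree containing the supports of all $y\in\mathcal Y$. For $w\in Y$, let $D_j(w)$ be the set of vertices at distance $j$ from $Y$ whose nearest point in $Y$ is $w$. These sets are pairwise disjoint, and
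$$Py=y(w)\quad\text{on }D_k(w).\tag{3.2}$$
If $|Y|\ge2$ and $w$ is a leaf of $Y$, then $|D_j(w)|=q^j$. Also, some $y\in\mathcal Y$ has $y(w)\ne0$, so $D_k(w)\subset W$.

If $r\ge2$, choose such a leaf $w$. By (3.2), the $(r-1)$-dimensional space $\{y\in\mathcal Y:y(w)=0\}$ is mapped to functions supported in $W\setminus D_k(w)$. Induction gives $|W|\ge q^k+M(r-1,k)=M(r,k)$.

Now let $r=1$, with $\mathcal Y$ spanned by $y$. If $|Y|=1$, the support of $Py$ is a full $k$-neighbourhood, which has $M(1,k)$ vertices. Otherwise each leaf of $Y$ contributes $q^k$ vertices to $W$. We always have $M(1,k)\le3q^k$, and $M(1,k)\le2q^k$ holds if $q\ge3$ or $k=1$.

The only remaining case is that $q=2$, $k\ge2$, and $Y$ is a path $w_0,\dots,w_n$ with $n\ge1$. Since $M(1,k)=3\cdot2^k-2$, it suffices to find $2^k$ vertices in the support of $Py$ outside $D_k(w_0)\cup D_k(w_n)$. Put $x_i=y(w_i)$, with $x_i=0$ for $i>n$, and put $b=a_{k-1}$, $c=a_{k-2}$. Then
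$$Py=bx_0+x_1\ \text{ on }D_{k-1}(w_0),\qquad Py=cx_0+bx_1+x_2\ \text{ on }D_{k-2}(w_0),$$
and symmetrically at $w_n$.

Call an end of the path *deficient* if $Py$ vanishes on its set $D_{k-1}$. An end that is not deficient contributes $2^{k-1}$ vertices. If $w_0$ is deficient and $n\ge2$, then $x_1=-bx_0\ne0$, and $D_k(w_1)$ contributes $2^{k-1}$ vertices instead. The same holds at the other end. Up to symmetry, this leaves two cases.

- Let $n=2$ and let both ends be deficient. Then $x_2=x_0$, so $Py=(c-b^2+1)x_0\ne0$ on $D_{k-2}(w_0)\cup D_{k-2}(w_2)$. Together with $D_k(w_1)$, this gives $2^k$ vertices.
- Let $n=1$ and let $w_0$ be deficient. On $D_{k-1}(w_1)$, $D_{k-2}(w_0)$ and $D_{k-2}(w_1)$, the function $Py$ takes the nonzero values $(1-b^2)x_0$, $(c-b^2)x_0$ and $b(1-c)x_0$. These sets have $2^k$ vertices in total. ∎

A *signal on $T_R$* is a sum of components $\varphi_j\in E_{\lambda_j}(R)$ with $0<\lambda_1<\dots<\lambda_s<4$ and $\varphi_j(v)\neq0$. The components and eigenvalues are regarded as part of the signal.

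**Lemma 3.7.** *Let $R\ge1$.*

1. *For every $W\subset T_R$ with $|W|<M(1,2s-1)$, there are signals $f,g$ on $T_R$ which agree on $W$ and have $\lambda(f)\ne\lambda(g)$.*
2. *There is a signal $f$ on $T_R$ such that, for every $W\subset T_R$ with $|W|<M(s,s)$, some signal $g$ on $T_R$ agrees with $f$ on $W$ and has $\lambda(g)\ne\lambda(f)$.*

*Proof.* For part 1, fix algebraically independent numbers $0<\lambda_1<\dots<\lambda_{2s}<4$. Let $\mathcal K$ be the space of tuples $(\varphi_i)\in\bigoplus_iE_{\lambda_i}(R)$ whose sum vanishes on $W$.

Suppose that the functional $\varphi_j(v)$ vanishes on $\mathcal K$ for some $j$. Then it is a linear combination of the functionals defining $\mathcal K$. So there is a function $F$ supported in $W$ with $\langle F,\sum_i\varphi_i\rangle=\varphi_j(v)$ for all tuples in $\bigoplus_iE_{\lambda_i}(R)$. This $F$ is nonzero and orthogonal to the $2s-1$ spaces with $i\ne j$, contradicting Lemma 3.6.

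Since $\mathcal K$ is not a finite union of proper subspaces, it contains a tuple with all $\varphi_j(v)\neq0$. Take $f=\sum_{j\le s}\varphi_j$ and $g=-\sum_{j>s}\varphi_j$.

For part 2, parametrise signals by $(\lambda,c)\in\mathbb R^s\times\mathbb R^n$, where $c$ lists the free values of all components. Choose $f$ so that all these parameters are algebraically independent. The map $\Psi$ sending $(\lambda,c)$ to the samples on $W$ is polynomial with integer coefficients and linear in $c$. Its Jacobian has maximal rank at $f$, and hence constant rank near $f$. By the constant rank theorem, the fibre of $\Psi$ through $f$ is locally a manifold with tangent space $\ker D\Psi$.

Suppose that $\lambda$ is constant on this fibre near $f$. Then $\ker D\Psi\subset\{0\}\times\mathbb R^n$, so
$$|W|\ge\operatorname{rank}D\Psi=s+\operatorname{rank}D_c\Psi.$$
The range of $D_c\Psi$ is the restriction of $\sum_jE_{\lambda_j}(R)$ to $W$. Its orthogonal complement in $\mathbb R^W$ therefore has dimension at least $s$, and Lemma 3.6 gives $|W|\ge M(s,s)$, a contradiction. So the fibre contains points arbitrarily close to $f$ with different eigenvalues, and any sufficiently close one is a signal $g$ as required. ∎

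Next we make samples far from the root uninformative.

**Lemma 3.8.** *Let $m\ge1$, $\gamma=2m+1$, $\lambda\in(0,4)$ and $\varphi\in E_\lambda(R)$. For every set $Z$ of at most $m$ vertices outside $T_{R+\gamma}$, the function $\varphi$ extends to an eigenfunction on $T$ which vanishes on $Z$ and tends to zero at infinity. As $Z$ varies, finitely many extensions suffice.*

*Proof.* Let $\zeta(w)$ be the number of points of $Z$ descending from $w$. For $R\le|w|<R+\gamma$, choose a child of $w$ with minimal $\zeta$ and call it *light*. Its count is at most $\zeta(w)/2$. Assign the right-hand side of (2.3) to the light child, and zero to the other children. For $|w|\ge R+\gamma$, divide the right-hand side equally among the children. The resulting eigenfunction depends on $Z$ only through finitely many choices.

We claim that, for $R-1\le|w|\le R+\gamma$,
$$\varphi(w)\ne0\quad\Longrightarrow\quad\zeta(w)\le m\,2^{(R-|w|)/2}.$$
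This is trivial for $|w|\le R$. If $|w|>R$ and $\varphi(w)\neq0$, then $w$ is light, and $\varphi$ is nonzero at its parent or grandparent. The count at either of these is at least $2\zeta(w)$, so the claim follows by induction.

On the last two levels the bound is at most $m2^{-m}<1$. Hence, if $|w|=R+\gamma$ and $\zeta(w)\ge1$, then $\varphi(w)=\varphi(w^-)=0$. It follows that $\varphi$ vanishes on all descendants of $w$, and therefore on $Z$.

Below each vertex of level $R+\gamma$, the values depend only on the level and satisfy $qx_{i+1}=\mu x_i-x_{i-1}$ with $\mu=q+1-\lambda$. Since $q>1$ and $|\mu|<q+1$, both roots of $qz^2-\mu z+1$ lie in the open unit disc. Thus $\varphi$ tends to zero. ∎

A *signal on $T$* is defined like a signal on $T_R$, with components that are eigenfunctions on all of $T$ and tend to zero at infinity.

**Proposition 3.9.** *There is a finite family $\mathcal F$ of signals on $T$ with the following property. Every method with fewer than $M(s,s)$ exact samples, and every non-adaptive method with fewer than $M(1,2s-1)$ exact samples, reads the same values from two members $f,g\in\mathcal F$ with $\lambda(f)\neq\lambda(g)$.*

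*Proof.* We start with adaptive methods. Put $m=M(s,s)-1$, $\gamma=2m+1$ and $R_i=i\gamma$. We may assume that the method makes exactly $m$ queries. Fix the signal $f$ of Lemma 3.7(2) for the radius $R_{2^m+1}$, and fix one partner $g$ for each admissible set $W$.

For $i=1,\dots,2^m+1$, let *run $i$* be the run of the method in which a query $w$ is answered by $f(w)$ if $w\in T_{R_i}$ and by zero otherwise. Encode this run by a word in $\{0,1\}^m$ whose $t$-th letter is $1$ if the $t$-th query lies in $T_{R_i}$.

Suppose that $i\le2^m$ and that run $i$ has a query in $T_{R_{i+1}}\setminus T_{R_i}$. Runs $i$ and $i+1$ ask the same queries up to and including the first such query, at which the letter changes from $0$ to $1$. So the word of run $i+1$ is lexicographically larger. There are only $2^m$ words, hence for some $i\le2^m$ run $i$ has no query in $T_{R_{i+1}}\setminus T_{R_i}$.

Let $W$ be the set of queries of this run in $T_{R_i}$, and let $Z$ be the set of the remaining queries. Restrict the components of $f$ and of its partner for $W$ to $T_{R_i}$, and extend them by Lemma 3.8 so that they vanish on $Z$. Both resulting signals produce exactly run $i$, and their eigenvalue vectors differ. Over all methods, there are only finitely many choices of $i$, $W$ and the extensions.

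For non-adaptive methods, put $m=M(1,2s-1)-1$ and define $R_i$ accordingly. For some $i\le m+1$, the set $T_{R_{i+1}}\setminus T_{R_i}$ contains no sample. Apply Lemma 3.7(1) to the samples in $T_{R_i}$, and Lemma 3.8 to the remaining ones. Again finitely many signals suffice, and $\mathcal F$ is the union of the two families. ∎

### 3.4 Sampling finite trees

It remains to approximate the components of $\mathcal F$ simultaneously by eigenvectors of one finite tree. Tree eigenvectors were embedded into finite graphs for a different purpose in [6]. Our construction attaches long paths and adapts an equidistribution idea from quantum graphs [1]. We use Kronecker's theorem in the following form. If $\pi,\theta_1,\dots,\theta_N$ are linearly independent over $\mathbb Q$, then the sequence $(n\theta_1,\dots,n\theta_N)_{n\ge1}$ visits every nonempty open subset of $(\mathbb R/\pi\mathbb Z)^N$ infinitely often.

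**Lemma 3.10.** *Let $\varphi_1,\dots,\varphi_N$ be eigenfunctions on $T$ which tend to zero at infinity and have eigenvalues $\lambda_i\in(0,4)$, and let $\eta>0$. Then there are $R\ge1$, a finite tree $G$ obtained by attaching a path to each leaf of $T_R$, and eigenvectors $\psi_i$ of its Laplacian $L_G$ with simple eigenvalues $\lambda_i'$, such that*
$$|\lambda_i'-\lambda_i|<\eta,\qquad|\psi_i-\varphi_i|<\eta\ \text{ on }T_R,\qquad|\psi_i|<\eta\ \text{ outside }T_R.$$

*Proof.* Write eigenvalues in $(0,4)$ as $2-2\cos\theta$ with $\theta\in(0,\pi)$, and let $\theta_i$ correspond to $\lambda_i$. Suppose that a path with $n_\ell\ge1$ new vertices is attached to the leaf $\ell$. Let $u_{-1},u_0,u_1,\dots,u_{n_\ell}$ be the values of an eigenvector at $\ell^-$, at $\ell$, and along this path. The recurrence $u_{t+1}=2\cos\theta\,u_t-u_{t-1}$ gives
$$u_t=\frac{u_0\sin((t+1)\theta)-u_{-1}\sin(t\theta)}{\sin\theta},\qquad\text{so}\qquad|u_t|\le\frac{|u_0|+|u_{-1}|}{\sin\theta}.$$
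Fix $R$ so large that $|\varphi_i(\ell)|+|\varphi_i(\ell^-)|<\eta\sin\theta_i$ for all $i$ and all leaves $\ell$ of $T_R$. Then the bound outside $T_R$ follows, for any path lengths, once $\lambda_i$ and $\varphi_i|_{T_R}$ are approximated well enough. From now on we work on $T_R$. By Example 2.2, we may perturb the eigenvalues and free values slightly. We therefore assume that $\pi,\theta_1,\dots,\theta_N$ are linearly independent over $\mathbb Q$ and that no $\varphi_i$ has a zero on $T_R$.

*Elimination of the paths.* The eigenvalue equations at the new vertices of a path hold exactly when $(u_t)_{t\ge0}$ is a multiple of $\cos((n_\ell-t+\frac12)\theta)$. Put $\alpha_\ell=(n_\ell+\frac12)\theta$. If $\cos\alpha_\ell\ne0$, then $u_0$ determines the values on the path, and
$$u_0-u_1=(1-\cos\theta-\sin\theta\tan\alpha_\ell)\,u_0.$$
Let $L_R$ be the Laplacian of the finite tree $T_R$, and let $e_\ell$ be the unit vector at $\ell$. If all $\cos\alpha_\ell$ are nonzero, restriction to $T_R$ is thus an isomorphism from $\ker(L_G-(2-2\cos\theta)I)$ onto the kernel of the symmetric matrix
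$$Q(\theta,\alpha)=L_R-(2-2\cos\theta)I+\sum_\ell(1-\cos\theta-\sin\theta\tan\alpha_\ell)\,e_\ell e_\ell^\top.$$
We now regard $\theta$ and $\alpha\pmod\pi$ as independent variables.

Since $\varphi_i(\ell)\ne0$, there are angles $\alpha_\ell^i\in(-\frac\pi2,\frac\pi2)$ with $Q(\theta_i,\alpha^i)\varphi_i=0$. This kernel is one-dimensional, by a classical argument for trees, cf. [5]. Indeed, let $\psi$ be another kernel vector and let $\{w,z\}$ be an edge. Summing $\varphi_i\,Q\psi-\psi\,Q\varphi_i=0$ over the vertices on one side of this edge gives $\varphi_i(w)\psi(z)=\psi(w)\varphi_i(z)$. Hence $\psi/\varphi_i$ is constant.

Near $(\theta_i,\alpha^i)$, the matrix $Q$ therefore has a simple eigenvalue $\nu_i(\theta,\alpha)$ close to zero. It depends smoothly on $(\theta,\alpha)$, as does an eigenvector close to $\varphi_i$. With $\mathbf 1=(1,\dots,1)$, we have $\nu_i(\theta_i,\alpha^i)=0$ and
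$$\frac{d}{d\tau}\Big|_{\tau=0}\nu_i(\theta_i,\alpha^i+\tau\mathbf 1)=-\frac{\sin\theta_i}{\|\varphi_i\|_2^2}\sum_\ell\frac{\varphi_i(\ell)^2}{\cos^2\alpha_\ell^i}<0.\tag{3.3}$$

*Choice of the lengths.* By Kronecker's theorem, there is a sequence of choices of the lengths $n_\ell$ along which $(n_\ell+\frac12)\theta_i\to\alpha_\ell^i\pmod\pi$ for all $i$ and $\ell$. In each choice, add to all lengths a common, much larger integer $n$, with $n\theta_i\to0\pmod\pi$ for all $i$. We may then also assume $n\to\infty$ and $n_\ell/n\to1$.

Fix $i$ and put $\theta=\theta_i+\tau/n$. Uniformly for $\tau$ in a small interval around zero,
$$\theta\to\theta_i,\qquad(n_\ell+\tfrac12)\theta\to\alpha_\ell^i+\tau\pmod\pi.$$
The continuous functions $\tau\mapsto\nu_i\bigl(\theta,((n_\ell+\frac12)\theta)_\ell\bigr)$ thus converge uniformly to $\nu_i(\theta_i,\alpha^i+\tau\mathbf 1)$. By (3.3) and the intermediate value theorem, they eventually have zeros which tend to $0$. Each such zero yields a simple eigenvalue of $L_G$. These eigenvalues tend to $\lambda_i$, and suitably scaled eigenvectors tend to $\varphi_i$ on $T_R$. The lengths do not depend on $i$, so a sufficiently late member of the sequence works for all $i$. ∎

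*Proof of Theorem 3.1, part 2.* Let $\mathcal F$ be the family of Proposition 3.9. Choose $\kappa\ge2$ so that all its members satisfy (2.1) with $\kappa/2$ in place of $\kappa$. Let $4\varepsilon$ be the least $\ell^\infty$-distance between two different eigenvalue vectors in $\mathcal F$.

Given $\delta>0$, apply Lemma 3.10 to all components of all members of $\mathcal F$, with
$$\eta=\min\{\delta/s,\ \varepsilon,\ 1/(2\kappa)\}.$$
Each $f\in\mathcal F$ yields a signal $f_G\in\mathcal S_\kappa(G,v)$ with $\|\lambda(f_G)-\lambda(f)\|_\infty\le\varepsilon$. Let $\tilde f$ be the function on $G$ which equals $f$ on $T_R$ and vanishes elsewhere. Then $\|\tilde f-f_G\|_\infty\le\delta$.

Any method on $G$ defines a method on $T$: pass on the queries in $T_R$ and answer all others by zero. This preserves non-adaptivity and does not increase the number of samples. If the method has too few samples, Proposition 3.9 gives $f,g\in\mathcal F$ with $\lambda(f)\ne\lambda(g)$ such that its outputs on $\tilde f$ and $\tilde g$ coincide. Since $\|\lambda(f_G)-\lambda(g_G)\|_\infty\ge2\varepsilon$, its error is at least $\varepsilon$. ∎

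**Remark 3.11 (Generic weights).** The proof uses finitely many simple eigenvalues of $G$. If we construct $G$ for the noise level $\delta/2$, the conclusion at level $\delta$ therefore persists, with $2\kappa$ and $\varepsilon/2$, for all edge weights sufficiently close to one. So generic weights do not remove the obstruction.

**Remark 3.12 (Scope).** Part 2 concerns deterministic methods and the worst graph of given maximal degree. It does not conflict with uniqueness from $2s$ exact samples on a fixed graph. It shows that, below the stated counts, no noise tolerance can be uniform over all these graphs. We do not know the optimal counts for randomised methods, or for a bounded number of adaptive rounds.

## 4 Generalisation to simplicial complexes

Let $X$ be a finite simplicial complex with boundary operators $\partial_k$, and let $k\ge1$. Its $k$-th Laplacian is
$$L_k=L^{\rm UP}+L^{\rm DN},\qquad L^{\rm UP}=\partial_{k+1}\partial_{k+1}^*,\qquad L^{\rm DN}=\partial_k^*\partial_k.$$
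The two summands are positive semidefinite and annihilate each other. Two $k$-faces are neighbours if they share a $(k-1)$-face. Neighbourhoods and connected sets refer to this relation.

Consider a signal $f=f^{\rm UP}+f^{\rm DN}+f^0$ with $f^0\in\ker L_k$. Here $f^{\rm UP}$ is a sum of $s_1\ge1$ eigenvectors of $L^{\rm UP}$ for distinct nonzero eigenvalues, and $f^{\rm DN}$ is a sum of $s_2\ge1$ eigenvectors of $L^{\rm DN}$ for distinct nonzero eigenvalues. The method of [4, Section 4] samples the whole $2\max\{s_1,s_2\}$-neighbourhood of a face. Pivoting selects a subset of it.

**Theorem 4.1.** *Suppose that $s_1,s_2$ are known and that none of the $s_1+s_2$ eigenvectors vanishes at the $k$-face $\sigma$. Then their eigenvalues, their values at $\sigma$, and $f^0(\sigma)$ can be recovered from the samples on*
$$N(B_1,s_1+1)\cup N(B_2,s_2+1),$$
*where $B_i$ is an adaptively chosen connected set of $s_i$ faces containing $\sigma$.*

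*Proof.* Lemma 3.2 and Theorem 3.3 use only that the value of the operator at a point is a linear combination of the values at that point and its neighbours. Both $L^{\rm UP}$ and $L^{\rm DN}$ have this property.

The operator $L^{\rm UP}$ annihilates $f^{\rm DN}$ and $f^0$, and it multiplies each component of $f^{\rm UP}$ by a nonzero eigenvalue. So Algorithm 1 applies to the operator $L^{\rm UP}$ and the signal $L^{\rm UP}f$. It needs this signal on $N(B_1,s_1)$, and hence $f$ on $N(B_1,s_1+1)$. Dividing the recovered components by their eigenvalues gives the components of $f^{\rm UP}$ at $\sigma$. The same argument applies to $L^{\rm DN}$. Subtracting all recovered values from $f(\sigma)$ gives $f^0(\sigma)$. ∎
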